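\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}

\title{Tight Decomposition Functions for Locally Lipschitz
Systems via a Single Min-Max Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decomposition function separates the increasing and decreasing
effects in a vector field, and a tight one does so with the least
conservatism. Abate, Dutreix, and Coogan showed that a continuous-time
system has an explicit tight decomposition function whenever its vector
field is locally Lipschitz and its state and disturbance range over
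hyperrectangles. In this note, we give a simpler, self-contained proof
of their theorem. Their function is defined in two cases by optimizing
over a set that moves with the arguments; we write it as one min-max
over a fixed cube. Lipschitz continuity, which takes the most work in
the original proof, is then inherited directly from the vector field,
and tightness follows by differentiating along a line segment. As a
by-product, the same formula extends the tight decomposition function to
unordered arguments, and it is the largest extension with the required
monotonicity.
\end{abstract}

\section{Introduction}

A system is mixed-monotone when its vector field is the diagonal of a
\emph{decomposition function} that, roughly speaking, increases with its
first argument and decreases with its second. Such a function generates
a monotone system of twice the dimension, one trajectory of which
encloses the reachable set of the original system \cite{coogan,adc}. The
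size of the enclosure depends on the decomposition function, and so one
asks for the best choice.

Yang and Ozay settled this question in discrete time \cite{yang}. Their
construction rests on a scalar operation that takes an infimum over an
interval when the endpoints are in increasing order and a supremum
otherwise. In continuous time, the decomposition function drives a
differential equation and is required to be locally Lipschitz. Abate,
Dutreix, and Coogan \cite[Theorem~1]{adc} proved that, for a locally
Lipschitz vector field on a hyperrectangular domain, the best choice is
obtained by minimizing or maximizing each component over a face of a
box. Bounds on faces go back to M\"uller's comparison theorem
\cite{muller}. The result of \cite{adc} is quoted and applied in,
\emph{e.g.}, \cite{transform,remainder}, and related constructions are
described through inclusion functions in \cite{jafarpour}. We know of no
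proof other than the original.

That proof obtains Lipschitz continuity by matching an optimizer on one
face with a nearby point on another. This is carried out for one of the
four arguments and for the minimizing case. The other arguments are left
to analogy, and pairs of points falling under different cases are not
discussed. The rest of the proof passes through a second, Kamke-type
characterization of decomposition functions, whose equivalence with the
definition is stated without proof \cite[Remark~1]{adc}.

In this paper, we prove the full theorem with neither the matching
argument nor that equivalence. We describe a point of a face by its
\emph{relative} position, which lies in a fixed cube. Both cases of the
construction then become one min-max of functions that share a Lipschitz
constant, and this settles regularity for all arguments and both cases
at once. Holding the relative position fixed also gives tightness
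directly from the definition.

The ingredients have precedents. Minimizing over the increasing pairs of
endpoints and maximizing over the reversed ones is the idea behind
\cite{yang} and, earlier, behind the inclusion-monotone extensions $f^*$
and $f^{**}$ of modal interval analysis \cite{modal}. Rescaling a box to
a cube is a standard device, as is passing a Lipschitz bound through
infima and suprema \cite{mcshane}. Deducing monotonicity from nested
feasible sets, and tightness from a comparison with the diagonal,
follows \cite{adc}. Our contribution is to combine these into a short
and complete argument.

We additionally show, under the same hypotheses, that the restriction to
ordered arguments in \cite{adc} can be removed, and we identify the
largest and smallest monotone extensions of the tight decomposition
function.

\section{Notation}

For $a,b\in\R^N$, we write $a\preceq b$ when $a_j\le b_j$ for every $j$,
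and we call $[a,b]:=\{u\in\R^N\mid a\preceq u\preceq b\}$ a
\emph{hyperrectangle}. It is \emph{extended} if infinite endpoints are
permitted. The entrywise product is $a\odot b$, and $a^+$ has entries
$\max\{a_j,0\}$. Lipschitz constants refer to the $\infty$-norm.

\section{Preliminaries}

As in \cite{adc}, the system under study is
\begin{equation}\label{sys}
  \dot x=F(x,w),\qquad x\in\X,\quad w\in\W,
\end{equation}
where $\X\subseteq\R^n$ is an extended hyperrectangle with nonempty
interior, $\W\subset\R^m$ is a hyperrectangle, and
$F:\X\times\W\to\R^n$ is locally Lipschitz. An entry of $w$ that $\W$
confines to one value is a constant, with respect to which no derivative
is taken, and we absorb it into $F$. Thus $\Z:=\X\times\W$ has nonempty
interior in $\R^N$, $N:=n+m$.

We abbreviate $p=(x,w)$ and $q=(\widehat x,\widehat w)$. The set of
ordered pairs is $\T:=\T_\preceq\cup\T_\succeq$, where the two
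\emph{branches}
\begin{align*}
  \T_\preceq&:=\{(p,q)\in\Z\times\Z\mid p\preceq q\},\\
  \T_\succeq&:=\{(p,q)\in\Z\times\Z\mid q\preceq p\}
\end{align*}
are convex polyhedra with nonempty interior. The next two definitions
are those of \cite{adc} in this notation.

\begin{definition}\label{def:dec}
A locally Lipschitz $d:\T\to\R^n$ is a \emph{decomposition function} for
\eqref{sys}, and \eqref{sys} is \emph{mixed-monotone with respect to}
$d$, if, for all $i\le n$ and $j\le N$,
\begin{enumerate}
  \item $d(p,p)=F(p)$ for every $p\in\Z$;
  \item $\partial d_i/\partial p_j\ge0$ when $j\ne i$;
  \item $\partial d_i/\partial q_j\le0$.
\end{enumerate}
The inequalities are imposed where the derivatives exist.
\end{definition}

\begin{remark}
In \cite{adc}, existence refers to whole Jacobian blocks such as
$\partial d/\partial x$. The distinction from single partial derivatives
is immaterial below: the function we construct is monotone in the
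relevant variables, and for any competitor we use the inequalities only
at interior points of differentiability.
\end{remark}

\begin{definition}[Tightness]
A decomposition function $\delta$ for \eqref{sys} is \emph{tight} if
every decomposition function $d$ for \eqref{sys} satisfies
$d\preceq\delta$ on $\T_\preceq$ and $\delta\preceq d$ on $\T_\succeq$.
\end{definition}

Since Definition~\ref{def:dec} concerns derivatives of Lipschitz
functions, we use Fubini's theorem and two further textbook facts
\cite{evans}: a locally Lipschitz function on an open subset of
Euclidean space is differentiable almost everywhere (Rademacher), and a
Lipschitz function on an interval is an integral of its derivative.

\section{Tight Decomposition Functions via a Min-Max Formula}

In this section, we state and prove the main theorem of \cite{adc}.

\begin{theorem}[Abate, Dutreix, and Coogan]\label{thm:main}
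Let $F$ be locally Lipschitz on the extended hyperrectangle $\Z$, and
define $\delta:\T\to\R^n$ by
\begin{equation}\label{delta}
  \delta_i(p,q)=
  \begin{cases}
    \min\limits_{u\in[p,q],\ u_i=p_i}F_i(u)&\text{if }p\preceq q,\\[3mm]
    \max\limits_{u\in[q,p],\ u_i=p_i}F_i(u)&\text{if }q\preceq p.
  \end{cases}
\end{equation}
Then \eqref{sys} is mixed-monotone with respect to $\delta$, and
$\delta$ is tight.
\end{theorem}

\begin{proof}
Fix $i$ and let $S_i:=\{s\in[0,1]^N\mid s_i=0\}$. For $s,t\in S_i$ and
arbitrary $p,q\in\Z$, the point
\[
  u^{s,t}(p,q):=p+s\odot(q-p)^+-t\odot(p-q)^+
\]
lies entrywise between $p$ and $q$. Put
\begin{equation}\label{minmax}
  g_i(p,q):=\min_{s\in S_i}\,\max_{t\in S_i}\,
  F_i\bigl(u^{s,t}(p,q)\bigr).
\end{equation}
On $\T_\preceq$ the parameter $t$ drops out, and on $\T_\succeq$ the
parameter $s$ does. The remaining one sweeps out the feasible set in
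\eqref{delta}, so $g_i=\delta_i$ on $\T$.

\emph{Lipschitz continuity.}
The $j$th entry of $u^{s,t}$ is continuous and, on either side of
$p_j=q_j$, is a fixed convex combination of $p_j$ and $q_j$. Hence
$u^{s,t}$ is $1$-Lipschitz. On any compact hyperrectangle
$K\subseteq\Z$, $F_i$ has a Lipschitz constant $L$. Minima and maxima
preserve a common Lipschitz constant, so $g_i$ is $L$-Lipschitz on
$K\times K$.

\emph{Conditions 1--3.}
Clearly $g_i(p,p)=F_i(p)$, and $q_i$ does not affect \eqref{minmax}. For
$j\ne i$, the $j$th argument of $F_i$ is chosen by the minimizer from
$[p_j,q_j]$ if $p_j\le q_j$, and by the maximizer from $[q_j,p_j]$ if
$q_j\le p_j$. Raising $p_j$ or lowering $q_j$ shrinks the first interval
or enlarges the second, and so cannot decrease $g_i$.

\emph{Tightness.}
Let $d$ be any decomposition function. Fix $s\in S_i$, write
$u=p+s\odot(q-p)$, and contract $(p,q)\in\T$ to the diagonal within its
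branch:
\[
  A_\tau(p,q):=(1-\tau)(p,q)+\tau(u,u),\qquad 0\le\tau\le1.
\]
For $\tau<1$, the linear map $A_\tau$ is invertible, since it preserves
$u$ and multiplies $q-p$ by $1-\tau$; it therefore pulls null sets back
to null sets. By the theorems of Rademacher and Fubini, for almost every
$(p,q)\in\T$, the point $A_\tau(p,q)$ is an interior point of
differentiability of $d$ for almost every $\tau$. At such $\tau$,
\[
  \frac{\mathrm d}{\mathrm d\tau}d_i\bigl(A_\tau(p,q)\bigr)
  =\sum_{j=1}^N\Bigl[s_j\frac{\partial d_i}{\partial p_j}
     -(1-s_j)\frac{\partial d_i}{\partial q_j}\Bigr](q_j-p_j).
\]
Each bracket is nonnegative by Conditions 2 and 3, because $s_i=0$.
Integrating over $[0,1]$ and using $d_i(u,u)=F_i(u)$ gives
\begin{equation}\label{compare}
  \begin{aligned}
    d_i(p,q)&\le F_i\bigl(p+s\odot(q-p)\bigr)&&\text{on }\T_\preceq,\\
    d_i(p,q)&\ge F_i\bigl(p+s\odot(q-p)\bigr)&&\text{on }\T_\succeq,
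  \end{aligned}
\end{equation}
first almost everywhere and then, by continuity, everywhere. Optimizing
over $s\in S_i$ yields $d_i\le\delta_i$ on $\T_\preceq$ and
$d_i\ge\delta_i$ on $\T_\succeq$.
\end{proof}

\section{Extending to Unordered Arguments}

Decomposition functions are often defined on all of $\Z\times\Z$, as in
\cite{coogan,remainder}, whereas \eqref{delta} is defined only on $\T$.
We next record what \eqref{minmax} gives on the larger domain. Call
$D:\Z\times\Z\to\R^n$ a \emph{monotone extension} of $\delta$ if
$D=\delta$ on $\T$ and each $D_i$ is nondecreasing in $p_j$ for $j\ne i$
and nonincreasing in $q_j$ for all $j$. Let
\[
  h_i(p,q):=\max_{t\in S_i}\,\min_{s\in S_i}\,
  F_i\bigl(u^{s,t}(p,q)\bigr).
\]
In the language of \cite{modal}, $g_i$ and $h_i$ are the first endpoints
of $F_i^*$ and $F_i^{**}$ when the $i$th variable is held at $p_i$.

\begin{theorem}\label{thm:ext}
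Under the hypotheses of Theorem~\ref{thm:main}, $g$ and $h$ are monotone
extensions of $\delta$, and every monotone extension $D$ satisfies
$h\preceq D\preceq g$. If $F_i$ is $L$-Lipschitz on a hyperrectangle
$K\subseteq\Z$, then $g_i$ and $h_i$ are $L$-Lipschitz on $K\times K$.
\end{theorem}

\begin{proof}
The agreement of $g$ with $\delta$, its Lipschitz bound, and its
monotonicity on $\Z\times\Z$ were shown above. Those arguments do not
use the order of the minimum and the maximum, so they apply to $h$.

Let $D$ be a monotone extension and let $p,q\in\Z$. For $s\in S_i$, set
$p'=p+s\odot(q-p)^+$ and $q'=p'-(p-q)^+$. Both points lie entrywise
between $p$ and $q$, and we have $p\preceq p'$, $p_i=p'_i$,
$q'\preceq q$, and $q'\preceq p'$. Hence
\[
  D_i(p,q)\le D_i(p',q')=\delta_i(p',q')
  =\max_{t\in S_i}F_i\bigl(u^{s,t}(p,q)\bigr),
\]
and minimizing over $s$ gives $D_i\le g_i$. For $t\in S_i$, set instead
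$p'=p-t\odot(p-q)^+$ and $q'=p'+(q-p)^+$. The three order relations are
now reversed, so
\[
  D_i(p,q)\ge\delta_i(p',q')
  =\min_{s\in S_i}F_i\bigl(u^{s,t}(p,q)\bigr),
\]
and maximizing over $t$ gives $D_i\ge h_i$.
\end{proof}

No extension has a smaller Lipschitz constant on $K\times K$ than $F_i$
has on $K$, as one sees by restricting to the diagonal.

\section{Example}

Consider $\dot x=|w_1-w_2|-x$ with $\X=\R$ and $\W=[-1,1]^2$. The two
cases of \eqref{delta} ask for the least and the greatest distance
between points of two intervals, and both give
\[
  \delta(p,q)=\max\{0,\ w_1-\widehat w_2,\ w_2-\widehat w_1\}-x .
\]
At the unordered pair $p=(0,-1,1)$, $q=(0,1,-1)$, we find
\begin{align*}
  g(p,q)&=\min_{|a|\le1}\,\max_{|b|\le1}\,|a-b|=1,\\
  h(p,q)&=\max_{|b|\le1}\,\min_{|a|\le1}\,|a-b|=0.
\end{align*}
Thus monotone extensions need not be unique.

The same system shows why $s_i=0$ is needed in \eqref{compare}. For
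$p=(0,0,0)$ and $q=(1,0,0)$, we have $\delta(p,q)=0>-1=F(q)$.
Accordingly, the comparison in \cite[Eq.~(17)]{adc}, which is written
for every point of the box, should be read componentwise on the
appropriate face. That is all the argument there requires.

\section{Discussion and Conclusion}

Verifying \eqref{delta} directly is awkward because its feasible set
moves with the arguments and its domain consists of two branches that
meet only on the diagonal. Formula \eqref{minmax} has a fixed feasible
set and a product domain, so regularity and monotonicity can be read off
from it. Measure theory enters only in the tightness step, and only
because a competing decomposition function is specified through the
signs of its derivatives.

The simplification concerns the proof alone. On ordered arguments,
\eqref{minmax} is the same global optimization problem as \eqref{delta},
so the reachable set approximations, and the cost of computing them,
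remain those discussed in \cite{adc}.

\end{document}
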